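# Fixed points of half and hard thresholding projection maps for nonsymmetric LCPs

Claude

*Autonomous unpublished manuscript*

**Abstract** With a constant step size, the half thresholding projection algorithm for the linear complementarity problem (LCP) iterates a discontinuous map. For a symmetric positive semidefinite matrix, fixed points of this map come from minimizing an objective function. We ask whether they exist without symmetry, for $\ell_p$ thresholding with $0\le p<1$. A step size is called admissible for a matrix if a fixed point exists for every solvable LCP with that matrix and every regularization parameter. We prove that a positive semidefinite matrix has an admissible step size if and only if every sparsest solution of every LCP with that matrix is supported on a nonsingular principal submatrix. For hard thresholding, the largest step size admissible for all $\beta$-cocoercive matrices of order $n$ is exactly $2\beta/(n+1)$. Up to this value a fixed point can be computed from rational data in polynomial time, while deciding existence is NP-complete when $2$ is replaced by $2+\epsilon$. For $0<p<1$, which includes half thresholding, no positive step size is admissible for all $\beta$-cocoercive matrices, even of order two.

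**Keywords** Linear complementarity problems · Sparse solutions · Half thresholding · Hard thresholding · Fixed points · Cocoercivity

## 1 Introduction

Let $M\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and $F(x)=Mx+q$. The linear complementarity problem LCP$(q,M)$ asks for a vector $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0.$$

We write SOL$(q,M)$ for its solution set. A solution with the fewest nonzero entries is called a *sparse solution*. As in [5], positive definite and positive semidefinite matrices need not be symmetric.

To compute sparse solutions, Shang, Zhang, Peng and Zhou [13] introduced the half thresholding projection (HTP) algorithm. It alternates a projection step with the half thresholding operator of Xu et al. [16]. With a constant step size $\alpha>0$ and a constant parameter $\lambda>0$, it iterates the map

$$T(x)=H_\lambda\big([x-\alpha F(x)]_+\big).\tag{1.1}$$

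Here $H_\lambda$ applies to each entry the function $h_\lambda$, where $h_\lambda(t)$ is the smallest minimizer of

$$\min_{u\ge0}\ (u-t)^2+\lambda u^p\tag{1.2}$$

and $p=1/2$. We allow any $p\in[0,1)$, with $0^0=0$. The case $p=0$ is hard thresholding.

The algorithm of [13] is stated for arbitrary $M$, but its test matrices are symmetric. Symmetry already matters for a question that comes before convergence: *does $T$ have a fixed point?* We call $\alpha$ **admissible** for $M$ if $T$ has a fixed point for every $\lambda>0$ and every $q$ with SOL$(q,M)\ne\emptyset$.

If $M$ is symmetric and positive semidefinite, every $\alpha<1/\|M\|$ is admissible. Indeed, a minimizer of $x^TMx+2q^Tx+(\lambda/\alpha)\sum_ix_i^p$ over $x\ge0$ is then a fixed point. This principle underlies the theory of nonconvex iterative thresholding [1,2,16,17]. For nonsymmetric $M$ there is no such objective function, and Brouwer's theorem does not apply to the discontinuous map $T$.

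The usual substitute for symmetry is *$\beta$-cocoercivity*, with $\beta>0$:

$$d^TMd\ge\beta\|Md\|^2\qquad\text{for all }d\in\mathbb R^n.\tag{1.3}$$

For symmetric $M$ this means $0\preceq M\preceq I/\beta$, so every $\alpha<\beta$ is admissible. With a convex penalty, (1.3) gives forward–backward splitting the same range of step sizes as in the symmetric case [4]. Shang, Zhou and Xiu [14] use cocoercivity together with $\ell_1$ thresholding for complementarity problems.

Recent work goes beyond convex penalties. Suzuki and Slavakis [15] treat a weakly convex penalty with a nonsymmetric matrix, and Pesquet and Roldán [10] treat semimonotone inclusions. These analyses use single-valued resolvents and presuppose a solution. Zhou et al. [18] apply hard thresholding to sparse LCPs through a merit function, which restores a gradient structure. We know of no earlier study of admissible step sizes for (1.1) with nonsymmetric $M$.

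We prove three results.

1. For $0\le p<1$, a positive semidefinite $M$ has an admissible step size exactly when, for every $q$, each sparse solution is supported on a nonsingular principal submatrix. In that case all sufficiently small step sizes are admissible.
2. For $p=0$, let $M$ be $\beta$-cocoercive and let the LCP have a solution with $s\ge1$ nonzero entries. Then $T$ has a fixed point whenever $\alpha\le2\beta/(s+1)$, and this bound is sharp for every $s$. Slightly above $2\beta/(n+1)$, deciding existence is NP-complete.
3. For $0<p<1$ and any $\alpha,\beta>0$, there is a positive definite, $\beta$-cocoercive $2\times2$ matrix for which $\alpha$ is not admissible.

For half thresholding we also give an explicit sufficient step size, which necessarily involves more than $\beta$ and $s$.

The paper proceeds as follows. Section 2 describes the fixed points of $T$. Section 3 proves the first result. Section 4 gives a deletion algorithm and derives the sufficient step sizes from it. Section 5 contains the counterexamples and the hardness proof.

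## 2 Representation of the fixed points

Multiplying $(x,q,\lambda)$ by $(c,c,c^{2-p})$, with $c>0$, preserves both the LCP and the equation $x=T(x)$. We therefore assume without loss of generality that $\lambda=1/(1-p)$. Put

$$g(u)=\frac{p}{2(1-p)}\,u^{p-1}\quad(u>0),\qquad \tau=1+g(1).$$

The function $g$ is nonnegative, nonincreasing and convex, and tends to $0$ at infinity. We apply it to vectors entrywise. For $p=0$ we have $g=0$ and $\tau=1$. For $p=1/2$ we have $g(u)=1/(2\sqrt u)$ and $\tau=3/2$.

The following description is standard; see [2,16].

**Lemma 2.1** *A vector $x$ is a fixed point of $T$ if and only if every index $i$ satisfies one of the conditions*

$$x_i=0\quad\text{and}\quad-\alpha F_i(x)\le\tau,\tag{2.1}$$

$$x_i>1\quad\text{and}\quad-\alpha F_i(x)=g(x_i).\tag{2.2}$$

*Proof* The value of (1.2) at $u>0$ minus its value at $0$ is $u(u+\lambda u^{p-1}-2t)$. The minimum of $u+\lambda u^{p-1}$ is $2\tau$, attained at $u=1$. Hence $h_\lambda(t)=0$ exactly when $t\le\tau$.

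Let $t>\tau$. The derivative $2(u+g(u)-t)$ of the objective is convex in $u$, negative at $u=1$, and strictly increasing to infinity on $[1,\infty)$. So $h_\lambda(t)$ is the unique $u>1$ with $u+g(u)=t$. Every $u>1$ arises in this way. Now take $t=[x_i-\alpha F_i(x)]_+$. □

We call $x$ a *weak fixed point* if it satisfies these conditions with $x_i\ge1$ allowed in (2.2). This covers both minimizers of (1.2) at $t=\tau$. The limit of any convergent sequence $x^{k+1}=T(x^k)$ is a weak fixed point. Thus, when there is no weak fixed point, the iteration fails to converge from every starting point.

*Remark 2.1* The algorithm of [13] chooses its steps $\alpha_k$ by a line search. It assumes $q\not\ge0$, and its parameters $\lambda_k$ are eventually equal to a positive constant $\lambda$. Theorem 4.3(iii) of [13] assumes $\inf_k\alpha_k>0$, and Remark 4.2 there leaves open when this holds. In fact it holds for no infinite run.

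To see this, note that the theorem and (4.7) of [13] would give a bounded sequence $z^k$ with $z^k-H_\lambda(z^k)\to0$, whose accumulation points solve the LCP. But $t-h_\lambda(t)$ equals $t$ on $[0,\tau]$ and is bounded away from zero on bounded subsets of $(\tau,\infty)$. Hence $z^k\to0$, which forces $q\ge0$. This is one reason to study constant step sizes directly.

## 3 Existence of admissible step sizes

We say that $M$ has **property (N)** if, for every $q$ and every sparse solution $x$ of LCP$(q,M)$, the submatrix $M_{SS}$ with $S=\operatorname{supp}(x)$ is nonsingular. The empty matrix counts as nonsingular. For any $M$, the full columns indexed by such an $S$ are linearly independent; compare Chen and Xiang [3]. Property (N) requires them to stay independent when restricted to the rows in $S$.

We use two classical facts.

**Lemma 3.1** [5, Theorems 3.1.2 and 7.2.1], [12]

(i) *If $M$ is positive semidefinite and $Mx+q\ge0$ for some $x\ge0$, then* SOL$(q,M)\ne\emptyset$.

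(ii) *For any $M$ and $q$ there is a constant $c$ such that, for all $q'$ near $q$, each point of* SOL$(q',M)$ *lies within distance $c\|q'-q\|$ of* SOL$(q,M)$.

**Theorem 3.2** *Let $0\le p<1$.*

(i) *If $M$ has property* (N), *then all sufficiently small $\alpha>0$ are admissible for $M$.*

(ii) *If $M$ is positive semidefinite and lacks property* (N), *then for every $\alpha,\lambda>0$ there is a $q$ such that* LCP$(q,M)$ *is solvable and $T$ has no weak fixed point.*

*Proof* (i) We first move $q$ slightly so that a sparse solution has only large nonzero entries, and then correct that solution.

Choose $\nu\ge1$ with $\|M_{SS}^{-1}\|_\infty\le\nu$ for all nonsingular principal submatrices. Set

$$A=1+3\nu\|M\|_\infty,\qquad X=\frac1{\alpha A^{n+1}}.$$

Let $\alpha$ be so small that $X\ge1$ and $g(X)\le A^{-n-1}=\alpha X$. This requirement depends only on $M$ and $p$.

Suppose that LCP$(q,M)$ is solvable. For $r\ge0$ define

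$$m(r)=\min\{\|y\|_0:\ y\in\mathrm{SOL}(q',M),\ \|q'-q\|_\infty\le r\},$$

where $\|y\|_0$ counts nonzero entries. This function is nonincreasing with values in $\{0,\dots,n\}$. Hence $m(r)=m(Ar)$ for some $r\in\{X,AX,\dots,A^nX\}$. Let $y,q'$ attain $m(r)$, and put $S=\operatorname{supp}(y)$. Then $y$ is a sparse solution of LCP$(q',M)$, so $M_{SS}$ is nonsingular.

We claim that $y_i>3\nu r$ for all $i\in S$. The vector $y-y_ie_i$ solves LCP$(q'+y_iMe_i,M)$. If $y_i\le3\nu r$, then $\|q'+y_iMe_i-q\|_\infty\le Ar$, and so $m(Ar)<m(r)$. This proves the claim.

Let $Q$ be the set of $x$ supported in $S$ with $\|x-y\|_\infty\le2\nu r$. For $x\in Q$ and $i\in S$ we have $x_i>\nu r\ge X\ge1$, and hence $g(x_i)/\alpha\le X\le r$. Therefore the continuous map

$$x_S\ \longmapsto\ y_S+M_{SS}^{-1}\big((q'-q)_S-g(x_S)/\alpha\big)$$

sends $Q$ into itself. By Brouwer's theorem it has a fixed point $x$. Since $(My+q')_S=0$, this $x$ satisfies (2.2) on $S$. For $j\notin S$,

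$$F_j(x)=(My+q')_j+\big(M(x-y)\big)_j+(q-q')_j\ge-Ar\ge-1/\alpha,$$

which gives (2.1). Thus $x=T(x)$.

(ii) Let $\bar x$ be a sparse solution of some LCP$(\bar q,M)$ whose support $S$ has $M_{SS}$ singular. Let $J$ be the complement of $S$, and put

$$V=\{d:\ d_J=0,\ (Md)_S=0\}\ne\{0\}.$$

Each $d\in V$ has $d^TMd=0$, so $(M+M^T)d=0$. Together with $(M\bar x+\bar q)_S=0$, this gives

$$M^Td=-Md,\qquad d^T\bar q=-d^TM\bar x=(Md)^T\bar x=0\qquad(d\in V).\tag{3.1}$$

*Step 1: perturbing $\bar q$.* For $b\in\mathbb R^J$, let $q^b$ be $\bar q$ with $b$ added to its entries in $J$, and let

$$P(b)=\{x\ge0:\ x_J=0,\ (Mx+q^b)_S=0,\ (Mx+q^b)_J\ge0\}\subseteq\bar x+V.$$

We can choose $b>0$ with the following two properties.

(a) Every $x\in P(b)$ has $x_S>0$.

(b) If $K\subseteq J$ and $(Mx+q^b)_K=0$ for some $x\in P(b)$, then $d\mapsto(Md)_K$ maps $V$ onto $\mathbb R^K$.

Indeed, the vectors $b$ violating (a) form a finite union of projections of polyhedra. This set is closed, and it omits $0$ because $\bar x$ is a sparse solution. If (b) fails for $K$, then $b_K$ lies in the proper affine subspace $\{-(M(\bar x+d)+\bar q)_K:d\in V\}$. So any small $b>0$ outside finitely many proper affine subspaces will do.

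Fix such a $b$ and write $P=P(b)$. Then $\bar x\in P$. A linear function that is bounded below on a nonempty polyhedron attains its minimum. So by (a), the entries $x_i$, $i\in S$, have a positive lower bound on $P$.

Moreover, SOL$(q^b,M)=P$. Clearly every point of $P$ is a solution. Conversely, any solution $x$ satisfies

$$0\le(x-\bar x)^TM(x-\bar x)=-x^T(M\bar x+q^b)-\bar x^T(Mx+q^b).$$

Since $(M\bar x+q^b)_J>0$ and $\bar x_S>0$, this forces $x\in P$.

*Step 2: choosing $q$.* For each nonempty $K$ occurring in (b), choose $d^K\in V$ with $(Md^K)_j=1$ for all $j\in K$. Also choose $d^0\in V\setminus\{0\}$. Take a small vector $\delta\ge0$ with

$$\delta^Td^0\ne0,\qquad\delta^Td^K\le\tfrac12\ \text{ for all these }K.$$

Put $q_t=tq^b+\delta$ for $t>0$. The point $t\bar x$ is feasible for LCP$(q_t,M)$, so this problem is solvable by Lemma 3.1(i). We show that it has no weak fixed point when $t$ is large.

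*Step 3: excluding weak fixed points.* Suppose that $x^t$ is a weak fixed point for $q_t$ along a sequence $t\to\infty$. Put $w^t=Mx^t+q_t$ and $v^t=[-w^t]_+$. The entries of $v^t$ lie in $[0,\tau/\alpha]$, and $x^t/t$ solves LCP$(q^b+(\delta+v^t)/t,M)$. By Lemma 3.1(ii), there are $y^t\in P$ with $x^t/t-y^t\to0$. Hence $x_i^t\to\infty$ for $i\in S$, and (2.2) gives $w_S^t\to0$.

Pass to a subsequence on which $K=\{j\in J:x_j^t>0\}$ is constant. The vectors $w_K^t$ are bounded, so $(My^t+q^b)_K\to0$. Thus the nonnegative function $\sum_{j\in K}(My+q^b)_j$ has infimum zero on $P$. The infimum is attained, so $K$ occurs in (b).

For $d\in V$, equation (3.1) gives $d^Tw^t=\delta^Td-\sum_{j\in K}(Md)_jx_j^t$. The left side tends to zero, and so

$$\sum_{j\in K}(Md)_jx_j^t\longrightarrow\delta^Td.$$

If $K$ is empty, this fails for $d=d^0$. Otherwise it fails for $d=d^K$, because the sum is at least $1$ and the limit is at most $1/2$. □

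*Remark 3.1* Positive definite matrices have property (N), and so do cocoercive matrices by Lemma 4.1 below. A matrix with $M_{ii}=0$ and a positive entry in column $i$ lacks it, because $e_i$ is then a sparse solution for $q=-Me_i$. In particular, no nonzero skew-symmetric matrix has an admissible step size. This includes the matrices that arise from linear programming.

The criterion is not invariant under transposition. Consider the positive semidefinite matrices

$$\begin{pmatrix}0&-1\\1&1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}0&1\\-1&1\end{pmatrix}.$$

The first lacks (N). The second has (N): its only singular principal submatrix is $M_{11}$, and a solution with support $\{1\}$ forces $q\ge0$, so that $0$ is a sparser solution.

## 4 A deletion algorithm and step size bounds

The step size in the proof of Theorem 3.2(i) is exponentially small in $n$. For cocoercive matrices we can do much better. Throughout this section, $M$ satisfies (1.3). In particular, $\|M\|\le1/\beta$.

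**Lemma 4.1** *The support of any solution of* LCP$(q,M)$ *contains the support $S$ of a solution for which $M_{SS}$ is positive definite. In particular, $M$ has property* (N).

*Proof* Let $x$ be a solution. Suppose that some $d\ne0$ supported in $\operatorname{supp}(x)$ has $d^TMd=0$. Then $Md=0$ by (1.3), so $x-td$ is a solution with smaller support for a suitable real $t$. Repeat this until no such $d$ remains. □

Starting from such a solution, the following algorithm removes small entries one at a time. It is a form of backward elimination [6], with a ratio test to preserve nonnegativity.

---

**Deletion Algorithm**

**Input:** a level $\ell>0$ and a solution $\hat x$ with support $S$ such that $M_{SS}$ is positive definite.

**Step 0.** Set $x=\hat x$.

**Step 1.** If all nonzero entries of $x$ exceed $\ell$, return $x$. Otherwise choose $i$ with $0<x_i\le\ell$.

**Step 2.** Put $B=\operatorname{supp}(x)\setminus\{i\}$. Define $d$ by $d_i=1$, $d_B=-M_{BB}^{-1}M_{Bi}$, and $d_j=0$ elsewhere. Replace $x$ by $x-td$, where $t$ is the largest number with $x-td\ge0$.

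**Step 3.** If $x_i>0$, go to Step 2. Otherwise go to Step 1.

---

**Lemma 4.2** *Let $s=|S|$. The algorithm stops after at most $s$ executions of Step 2. Its output $y\ge0$ has support $B\subseteq S$ and satisfies*

$$y_B>\ell,\qquad F_B(y)=0,\qquad F_j(y)\ge-\frac{(s+1)\ell}{2\beta}\quad\text{for all }j.$$

*Proof* All principal submatrices of $M_{SS}$ are nonsingular. Each execution of Step 2 removes at least one index from the support and adds none. So the algorithm is well defined and stops as claimed. Since $(Md)_B=0$ in Step 2, the vector $F(x)$ vanishes on $\operatorname{supp}(x)$ at every visit to Step 1.

Step 2 replaces $F(x)$ by $F(x)-tu$, where $u=Md$. By (1.3),

$$\beta\|u\|^2\le d^Tu=u_i,\qquad\text{that is,}\qquad\Big\|u-\frac{e_i}{2\beta}\Big\|\le\frac1{2\beta}.$$

Hence $u_i\le1/\beta$, and $u_j\le1/(2\beta)$ for $j\ne i$.

Call the steps between two visits to Step 1 a round. The values of $t$ in a round sum to at most $\ell$. So the round with index $i$ lowers $F_i$ by at most $\ell/\beta$, and every other entry of $F$ by at most $\ell/(2\beta)$. There are at most $s$ rounds, and their indices are distinct. Since $F(\hat x)\ge0$, the bound follows. □

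**Theorem 4.3** *Let $M$ be $\beta$-cocoercive, let $\lambda>0$, and let* LCP$(q,M)$ *have a solution with support $S$ of size $s\ge1$.*

(i) *If $p=0$ and $\alpha\le2\beta/(s+1)$, then $T$ has a fixed point supported in $S$.*

(ii) *Let $p=1/2$. Suppose that $d^TMd\ge\mu\|d\|^2$ for some $\mu>0$ and all $d$ supported in $S$, as is the case for a sparse solution. If*

$$\alpha\le\frac{27\,\beta\,(\beta\mu)^2}{2s(s+2)^3},\tag{4.1}$$

*then $T$ has a fixed point supported in $S$.*

(iii) *In case* (ii), *and in case* (i) *with $\alpha<2\beta/(s+1)$, the fixed point can be chosen so that the iteration $x^{k+1}=T(x^k)$ converges to it linearly from all nearby points.*

*Proof* (i) By Lemma 4.1 we may shrink $S$ so that $M_{SS}$ is positive definite. Run the algorithm with $\ell=1$. By Lemma 4.2, its output satisfies the conditions of Lemma 2.1.

(ii) Put $X=3\beta/(2\alpha(s+2))$. Condition (4.1) is equivalent to

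$$\sqrt s\,g(X)\le\alpha\mu X.\tag{4.2}$$

Since $\beta\mu\le1$, it also gives $\alpha\le\beta/2$ and $X\ge s(s+2)^2/9\ge1$.

Run the algorithm with $\ell=2X$, and let $y$ be its output, with support $B$. Consider the ball of vectors $x$ supported in $B$ with $\|x-y\|\le X$. On this ball $x_B>X$. Since $\|M_{BB}^{-1}\|\le1/\mu$, inequality (4.2) shows that the map

$$x_B\longmapsto y_B-M_{BB}^{-1}g(x_B)/\alpha$$

sends the ball to points at distance less than $X$ from $y$. By Brouwer's theorem it has a fixed point $x$, and this point satisfies (2.2) on $B$. For $j\notin B$,

$$F_j(x)\ge F_j(y)-\frac{\|x-y\|}\beta>-\frac{(s+2)X}\beta=-\frac3{2\alpha},$$

which gives (2.1).

(iii) In both cases the fixed point $x$ just constructed satisfies the inequality in (2.1) strictly outside its support $B$. So $T$ is smooth near $x$ and takes values supported in $B$ there. If $B$ is empty, we are done. Otherwise the derivative of $T$ within that coordinate subspace is

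$$D(I-\alpha M_{BB}),\qquad D=\operatorname{diag}\Big(\frac1{1+g'(x_i)}\Big)_{i\in B}.$$

In case (i), let $\mu>0$ be the least eigenvalue of the symmetric part of $M_{BB}$. In both cases $\alpha\le\beta$, so for $d$ supported in $B$,

$$\|(I-\alpha M_{BB})d_B\|^2\le\|d\|^2-\alpha(2-\alpha/\beta)\,d^TMd\le(1-\alpha\mu)\|d\|^2.$$

In case (i), $g'=0$. In case (ii), $|g'(x_i)|=g(x_i)/(2x_i)\le\alpha\mu/2$ by (4.2). The derivative therefore has norm at most $\sqrt{1-\alpha\mu}/(1-\alpha\mu/2)<1$. □

*Remark 4.1* For rational data, a solvable positive semidefinite LCP can be solved in polynomial time [8]. Lemma 4.1 and the Deletion Algorithm then make at most $n$ updates. Each has the form $x\mapsto(I-de_j^T/d_j)x$, with a rational vector $d$ of polynomial size. So for $p=0$ and $\alpha\le2\beta/(n+1)$, a fixed point can be computed in polynomial time.

## 5 Sharpness and complexity

### 5.1 Hard thresholding with a cyclic matrix

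Let $C_m$ be the orthogonal matrix defined by

$$C_m(x_1,\dots,x_m)^T=(-x_m,x_1,\dots,x_{m-1})^T,$$

and put $G_m=\frac12(I-C_m)$. Orthogonality gives $d^TG_md=\|G_md\|^2$. The inverse of $G_m$ has entries $1$ on and below the diagonal and $-1$ above it. So $G_m$ is positive definite and $1$-cocoercive.

This matrix also appears in the complexity lower bounds of Park and Ryu [9]. Our use of it is modeled on negative feedback cycles in discrete networks [11].

**Theorem 5.1** *Let $p=0$, $1\le s\le n$, $\beta,\lambda>0$ and $\alpha>2\beta/(s+1)$. There are a positive definite, $\beta$-cocoercive matrix $M$ of order $n$ and a vector $q$ such that the solution of* LCP$(q,M)$ *has $s$ nonzero entries and $T$ has no weak fixed point.*

*Proof* It suffices to treat $n=s$, since we can append a diagonal block $I/\beta$ with $q_j=1$. Choose $\delta\in(0,1)$ with $\alpha(s+1)\delta>2\beta$. Let

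$$M=G_s/\beta,\qquad\hat x=\delta(1,2,\dots,s)^T,\qquad q=-M\hat x.$$

Then $\hat x$ solves the LCP, and

$$2\beta F_1(x)=x_1+x_s-(s+1)\delta,\qquad2\beta F_k(x)=x_k-x_{k-1}-\delta\quad(2\le k\le s).$$

Let $x$ be a weak fixed point. If $x>0$, then $F(x)=0$ and $x=\hat x$. This is impossible because $0<\hat x_1<1$. So $x$ has a first zero entry, say $x_k$.

If $x_{j-1}=0$ and $x_j>0$, then $F_j(x)=0$ gives $x_j=\delta<1$, which is again impossible. Hence $x_k=\dots=x_s=0$. Since $F_1(x)=\dots=F_{k-1}(x)=0$, summing the first $k$ formulas gives

$$2\beta F_k(x)=x_k+x_s-(s+k)\delta=-(s+k)\delta.$$

Thus $-\alpha F_k(x)>1$, contrary to (2.1). □

By Theorems 4.3(i) and 5.1, the step sizes admissible for hard thresholding with all $\beta$-cocoercive matrices of order $n$ are exactly

$$0<\alpha\le\frac{2\beta}{n+1}.$$

### 5.2 Hard thresholding just above the critical step size

**Theorem 5.2** *Fix $\epsilon>0$, and let $p=0$ and $\lambda=1$. Deciding whether $T$ has a fixed point is NP-complete for rational data. This remains true when $M$ is positive definite and $\beta$-cocoercive and $\alpha\le(2+\epsilon)\beta/(n+1)$.*

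*Proof* Once the support is given, Lemma 2.1 is a system of linear equations and inequalities. So the problem is in NP.

We reduce from SUBSET SUM [7]. Given positive integers $a_0,a_1,\dots,a_r$, it asks whether some subset of $a_1,\dots,a_r$ sums to $a_0$. Write $a=(a_1,\dots,a_r)^T$ and $\sigma=\sum_{j=0}^ra_j$. For an integer $m\ge6$, set

$$n=m+r,\qquad\alpha=\frac2{m-2},\qquad\beta=\delta=1-\frac1m,\qquad\eta=\frac1{m^2\sigma},\qquad c=2+2\eta+(m-2)\delta.$$

For $(x,y)\in\mathbb R^m\times\mathbb R^r$, put $\xi=\eta(a^Ty-2a_0)$ and define $F$ by

$$\begin{aligned}
2F_1&=x_1+x_m-c,&\qquad 2F_2&=x_2-x_1+2\xi,\\
2F_k&=x_k-x_{k-1}-\delta\quad(3\le k\le m),&F_{m+j}&=y_j-2\quad(1\le j\le r).
\end{aligned}$$

With $E=\eta e_2a^T$, the matrix of $F$ and its inverse are

$$M=\begin{pmatrix}G_m&E\\0&I\end{pmatrix},\qquad M^{-1}=\begin{pmatrix}G_m^{-1}&-G_m^{-1}E\\0&I\end{pmatrix}.$$

The symmetric part of $G_m^{-1}$ is $I$, and $\|G_m^{-1}E\|\le\eta\sqrt m\,\sigma\le1/m$. Hence $u^TM^{-1}u\ge\beta\|u\|^2$ for all $u$. So $M$ is positive definite and $\beta$-cocoercive. Also,

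$$\frac{\alpha(n+1)}\beta=\frac{2(m+r+1)}{(m-2)(1-1/m)}\le2+\epsilon$$

if $m$ is a sufficiently large multiple of $r$, with a factor depending only on $\epsilon$. The construction therefore has polynomial size.

Since $2\alpha\le1$, the conditions of Lemma 2.1 on the last $r$ coordinates say exactly that $y\in\{0,2\}^r$. For such $y$ we have $\xi\in2\eta\mathbb Z$ and $|2\xi|\le4/m^2$.

Suppose that a fixed point has a zero among $x_1,\dots,x_m$, and let $x_k$ be the first. Since $|2\xi|<1$ and $\delta<1$, zeros propagate as in Theorem 5.1, so $x_m=0$. We have $c>m-1+2/m$. Summing the first $k$ formulas therefore gives

$$-2F_k\ge c-4/m^2>m-1.$$

Thus $-\alpha F_k>1$, a contradiction.

Consequently, $(x,y)$ is a fixed point exactly when $y\in\{0,2\}^r$, $F_1=\dots=F_m=0$, and all entries of $x$ exceed $1$. The equations have the unique solution

$$x_1=1+\eta+\xi,\qquad x_k=1+\eta-\xi+(k-2)\delta\quad(2\le k\le m).$$

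All these entries exceed $1$ if and only if $|\xi|<\eta$, that is, $\xi=0$. So a fixed point exists if and only if the SUBSET SUM instance has a solution. □

### 5.3 Half thresholding in the plane

For $p>0$, the slope of $g$ can cancel a diagonal entry of $\alpha M$. A positive definite matrix then behaves locally like the first matrix in Remark 3.1.

**Theorem 5.3** *Let $0<p<1$ and $\alpha,\beta,\lambda>0$. There are a positive definite, $\beta$-cocoercive $2\times2$ matrix $M$ and a vector $q$ for which $T$ has no weak fixed point, although* LCP$(q,M)$ *has a unique solution.*

*Proof* Put $R=\beta/\alpha$. For large $X$, define $\gamma>0$ by

$$\frac R{R^2+\gamma^2}=-g'(X)=\frac p2X^{p-2}.\tag{5.1}$$

As $X\to\infty$, $\gamma$ has order $X^{1-p/2}$, so $\gamma=o(X)$. Let

$$M=\frac1\alpha\begin{pmatrix}R&-\gamma\\\gamma&R\end{pmatrix}^{-1}.$$

The symmetric part of $M^{-1}$ is $\beta I$. So $M$ is positive definite and $\beta$-cocoercive, and every LCP with this matrix has a unique solution [5].

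Choose $q$ so that $-\alpha F(x)=(0,g(X))^T$ at $x=(1/2,X)^T$. For any $x$, writing $v=-\alpha F(x)$, we then have

$$x_1=\tfrac12-Rv_1+\gamma\big(v_2-g(X)\big),\qquad x_2=X-\gamma v_1-R\big(v_2-g(X)\big).\tag{5.2}$$

Suppose that $x$ is a weak fixed point. Then $v_1,v_2\le\tau$, and so $x_2\ge X-\tau(\gamma+R)>0$ for large $X$. Hence $v_2=g(x_2)$. Put $u=x_2-X$. Eliminating $v_1$ from (5.2) and using (5.1), we obtain

$$x_1=\frac12+\frac{R^2+\gamma^2}\gamma\Big(g(X+u)-g(X)-g'(X)u\Big).\tag{5.3}$$

Convexity of $g$ gives $x_1\ge1/2$. Since $x$ is a weak fixed point, it follows that $x_1\ge1$ and $0<v_1\le\tau$.

Now (5.2) gives $|u|\le\tau(\gamma+R)=o(X)$. By Taylor's theorem, the bracket in (5.3) is $O(X^{p-3}\gamma^2)$. Therefore

$$x_1=\tfrac12+O(\gamma^3X^{p-3})=\tfrac12+O(X^{-p/2}),$$

with constants depending only on $R$ and $p$. For large $X$ this contradicts $x_1\ge1$. □

*Remark 5.1* Two comments clarify the scope of these examples.

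- The symmetric part of the matrix in Theorem 5.3 is $\mu I$, with $\mu=|g'(X)|/\alpha$. So some dependence on $\mu$ in (4.1) is unavoidable. We do not claim that the exponents in (4.1) are optimal.
- Admissibility is uniform in $q$ and $\lambda$, as the symmetric theory is. In Theorems 5.1 and 5.3 the vector $q$ is scaled with $\lambda$. They do not assert that a single LCP fails for all $\lambda$.

## 6 Conclusions

Without symmetry, a thresholding projection map may have no fixed point even when the LCP is positive definite. Among positive semidefinite matrices, small step sizes guarantee a fixed point exactly when all sparse solutions are supported on nonsingular principal submatrices. For $\beta$-cocoercive matrices of order $n\ge2$, the critical step size is $2\beta/(n+1)$ for hard thresholding and zero for every $p\in(0,1)$.

We have proved only local convergence of the iteration, and global convergence is not addressed here. It also remains open to find the optimal exponents in (4.1), and to decide whether the dependence on $s$ persists when $\beta\mu$ is bounded away from zero.
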